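# What a Log-Linear Grammar Learns When It Is Normalized on Its Training Corpus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riezler's iterative maximization algorithm fits a log-linear model to unparsed sentences and normalizes it over the proof trees of the training sentences alone. Under regularity conditions, we determine the limit of this estimator for long sentences. The critical corpus size is the perplexity $e^H$, where $H$ is the entropy of a sentence. For unambiguous grammars, a corpus of $e^{H+t}$ sentences returns the true parameters multiplied by the solution $\beta\in(0,1)$ of $\psi(\beta-1)=t$, where $\psi$ is the digamma function. This factor does not depend on the grammar. For ambiguous grammars we give a variational formula valid at every exponential corpus size, and a second critical law. Below the threshold, the estimate can reverse the ranking of parses. Above it, unparsed sentences can give a consistent estimate while the treebank of the same sentences gives zero.

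**Zusammenfassung.** Wir bestimmen, was ein log-lineares Modell bei langen Sätzen lernt, wenn es nur über die Beweisbäume des Trainingskorpus normiert wird. Die kritische Korpusgröße ist die Perplexität der Satzverteilung. Bei eindeutigen Grammatiken schrumpfen die Parameter dort um einen universellen Faktor. Für mehrdeutige Grammatiken beweisen wir eine Variationsformel und ein zweites Grenzgesetz.

## 1 Introduction

A log-linear model for a constraint-based grammar needs a normalizing constant, and the sum over all analyses of all sentences is usually out of reach. The iterative maximization (IM) algorithm of Riezler [9] takes as its sample space the proof trees of the sentences in the corpus. Riezler et al. [10] trained a German grammar on 36,000 sentences in this way, and pointed out that the result is a measure on those parses only. The fitted weights are nevertheless used on new sentences. How are they related to the weights that generated the corpus?

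Earlier work suggests two opposite answers. Smith and Eisner [11] view the method as contrastive estimation and object that it makes the training sentences compete with each other. On the other hand, restriction to the observed data has been proposed for Boltzmann machines [12], and Takenouchi and Kanamori [13] and Uehara et al. [14] prove that estimators of this kind are asymptotically efficient. The estimator recommended in [14], called s-KL, has exactly the IM objective on discrete data. These efficiency theorems fix the model and let the sample grow, so that the corpus eventually contains almost all of the probability mass. They do not apply when many test sentences are new.

This paper answers the question in that situation, by letting sentence length and corpus size grow together. We find the threshold for consistency, the limit on both sides of it, and two different laws at the threshold. Which law applies depends on whether the model can represent powers of the true distribution. Ambiguity can prevent this, and it then works in the learner's favor.

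The nearest threshold result we know is that of Chatterjee and Diaconis [3] for importance sampling. It locates the logarithm of the required sample size up to the fluctuations of a log-likelihood ratio. For sentences of length $n$ such fluctuations have order $\sqrt n$, whereas our first law resolves a window of order one. Our proofs borrow the gamma integrals of occupancy theory [7] and the moment methods used for the random energy model [4, 1].

Section 2 defines the estimator, and Section 3 describes the programs we consider. Section 4 presents the results and applies them to the example of [9]. Section 5 concludes. Formal statements and proofs are in the appendix.

## 2 Log-Linear Models on a Corpus

A constraint logic program assigns to each sentence $y\in\mathcal Y$ a nonempty set $X(y)$ of proof trees. Each tree $x$ has a vector $\nu(x)\in\mathbb N^d$ of property counts. With a uniform initial distribution, the model is
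$$w_\lambda(y)=\sum_{x\in X(y)}e^{\lambda\cdot\nu(x)},\qquad Z_\lambda=\sum_{y\in\mathcal Y}w_\lambda(y),\qquad p_\lambda=w_\lambda/Z_\lambda .$$
The program is *unambiguous* if every sentence has one proof tree. Training on a treebank is the unambiguous case in which the trees play the role of sentences.

Let $\theta$ be the true parameter, $p=p_\theta$, and $H$ the entropy of $p$. We write $p[g]$ for the expectation of $g$. The corpus consists of $N$ independent draws from $p$. Let $f(y)$ be the frequency of $y$, and let $S$ be the set of sentences that occur.

**Definition 1.** The *corpus-normalized log-likelihood* is
$$L(\lambda)=\sum_{y\in S}f(y)\ln\frac{p_\lambda(y)}{p_\lambda(S)} .$$
An *IM estimate* on a set $\Lambda$ is any $\hat\lambda\in\Lambda$ with $L(\hat\lambda)\ge\sup_\Lambda L-1$.

For example, the program in [9] has five queries and six proof trees. Only the difference $\lambda$ of its two parameters matters. With $z=e^\lambda/(1+e^\lambda)$, the queries have probabilities
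$$\tfrac13\,(z,\ 1-z,\ z,\ 1-z,\ 1).\tag{1}$$
The corpus used there contains all five queries, so the restriction to $S$ costs nothing. This changes if a sentence is a conjunction of $n$ such queries in distinct variables, since there are then $5^n$ sentences.

## 3 Programs with Long Sentences

From now on $\mathcal Y$ is the set of sentences of length $n$, and $n\to\infty$ with $d$ and $\theta$ fixed. We assume that there are at least $e^{cn}$ sentences and at most $e^{Cn}$ proof trees, and that $|\nu|\le Cn$.

**Definition 2.** A program is *regular* if the following hold.

- **(R)** The limit
$$\Psi_\lambda(a,b)=\lim_{n\to\infty}\frac1n\ln\sum_y p(y)^a p_\lambda(y)^b$$
exists and is real-analytic in $(\lambda,a,b)\in\mathbb R^{d+2}$.
- **(C)** Under $p$, the random functions $W^n_\lambda=(\ln p_\lambda-p[\ln p_\lambda])/\sqrt n$ of $\lambda$ converge in finite-dimensional distributions to a Gaussian process $W$. For every ball $\Lambda$ and every $k$, the moments $p[\exp(k\|W^n\|_{C^2(\Lambda)})]$ are bounded in $n$.

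We write $h=\lim H/n$ and $\sigma^2=\operatorname{Var}W_\theta$. For an unambiguous program, (C) says that $(\nu-p[\nu])/\sqrt n$ has bounded exponential moments and a Gaussian limit. We call the covariance of this limit $\Sigma$.

**Definition 3.** A regular unambiguous program is *non-lattice* if $\Sigma$ is nonsingular and, for all $T>0$ and $\eta\in\mathbb R^d$, there are $C,c>0$ with
$$\big|p[e^{i(s\theta+\eta/\sqrt n)\cdot\nu}]\big|\le Ce^{-cns^2}\qquad\text{for all } n \text{ and } |s|\le T.$$

Proposition 8 verifies these conditions in the following cases.

*Finite-state programs are regular.* Here the sentences are the paths in a primitive finite multigraph, and each vertex has finitely many hidden states. For each edge, and each pair of states at its two ends, there is a finite nonempty set of clauses. A proof tree is a chain of clauses with matching states, and $\nu$ is additive over clauses. This class contains hidden Markov models with positive weights and the conjunctions of Section 2.

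*Unambiguous context-free grammars are regular* if $\nu$ is additive over rules and their system of generating functions is well-founded, nonlinear, strongly connected and aperiodic.

*A free lexicon gives the inequality of Definition 3.* This means that a tree is a skeleton, subject to arbitrary constraints, whose $n$ leaves are filled freely with words from finitely many finite categories. The vector $\nu$ is the sum of the vectors of the skeleton and the words. We require three words in each category for which $\theta\cdot(\nu_2-\nu_1)$ and $\theta\cdot(\nu_3-\nu_1)$ are rationally independent. For non-collinear vectors this holds for almost every $\theta$.

## 4 The Limit of the IM Estimate

### 4.1 Complete Data

For a non-lattice program and $\ln N-H\to t$, Theorem 4 shows that
$$\hat\lambda\to\beta\theta,\qquad\text{where }\ \psi(\beta-1)=t,\quad 0<\beta<1 .\tag{2}$$
Here $\psi=\Gamma'/\Gamma$. So the limiting model is proportional to $p^\beta$, which is the true model at a higher temperature. Table 1 gives some values.

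| $N/e^H$ | $9\cdot10^{-5}$ | $0.055$ | $1$ | $18$ | $10^4$ | $1.5\cdot10^{43}$ |
|---|---|---|---|---|---|---|
| $\beta$ | 0.1 | 0.25 | 0.496 | 0.75 | 0.9 | 0.99 |

*Table 1: The limiting shrinkage factor.*

The estimate tends to $0$ if $N/e^H\to0$, and it is consistent exactly when $N/e^H\to\infty$. Coverage does not reveal this transition. By Lemma 2, $p(S)\to\frac12$ whenever $\ln N-H=o(\sqrt n)$, and this range includes both extremes.

### 4.2 Incomplete Data

For ambiguous programs $L$ need not be concave. Let $D_\lambda(a,b)$ be the limit of $n^{-1}D(p\|q)$, where $q\propto p^ap_\lambda^b$ and $D$ is the Kullback–Leibler divergence. If $n^{-1}\ln N\to R>0$, Theorem 5 shows that $\hat\lambda$ approaches the set of minimizers of
$$J_R(\lambda)=\min_{0\le a\le1,\ 0<b\le1}\frac{aR+(1-a)h+D_\lambda(a,b)}{b}.\tag{3}$$
Corollary 6 draws the consequences. For $R>h$ the true distribution is recovered. For $R<h$ the estimate is inconsistent, unless $\theta$ is a critical point of a Rényi entropy rate. As $R\to0$, the estimate minimizes the variance of $\ln p_\lambda(y)$ under $p$.

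If some parameter makes all sentences equally likely, it minimizes $J_R$ for every $R<h$, whatever $\theta$ is. For instance, let the sentences be arbitrary strings over two words. The first word has one reading, with $\nu=0$. The second has two readings, with $\nu=1$ and $\nu=2$. The words are equally likely when $e^\lambda+e^{2\lambda}=1$. So for every $\theta$ and every $R<h$,
$$\hat\lambda\to\ln\frac{\sqrt5-1}{2}<0 .$$
If $\theta>0$, the estimate reverses the ranking of the parses of every ambiguous sentence.

### 4.3 Incomplete Data at the Threshold

The shrinkage in (2) is possible because an unambiguous model contains the powers of $p$. An ambiguous model need not contain them. Under a nondegeneracy condition expressing this, Theorem 7 shows that for $\ln N=H+\tau\sigma\sqrt n$,
$$\sqrt n\,(\hat\lambda-\theta)\to\frac{x}{\sigma}\,I^{-1}g,\qquad\text{where }\ x=\frac{\Phi'}{\Phi}(\tau-\rho^2x).\tag{4}$$
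Here $\Phi$ is the normal distribution function, $I$ and $g$ are the Fisher information and the entropy gradient per word, and $\rho^2=g^{\mathsf T}I^{-1}g/\sigma^2<1$. The estimate is consistent for every $\tau$, although the coverage $\Phi(\tau)$ may be arbitrarily small.

We now apply these results to conjunctions of the queries (1). Take $z=7/9$, the value fitted in [9], so that $\theta=\ln3.5\approx1.25$. The sentences have entropy rate $h\approx1.452$, and the proof trees have entropy rate $h'\approx1.628$.

The vectors $(\ln z,\ln(1-z))$ for different $z$ are never proportional, and none is proportional to its derivative. So Theorem 7 applies, and $\theta$ is the only minimizer at $R=h$. The Rényi rate of order $r>1$ is critical only at $z=\frac12$. The variance of $\ln p_\lambda$ is proportional to $56\lambda^2+126\ln^2z+36\ln^2(1-z)$. Corollary 6 now gives Table 2.

| Corpus size $e^{nR}$ | From unparsed sentences | From their treebank |
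|---|---|---|
| $R\to0$ | $\approx0.26$ | $0$ |
| $0<R<h$ | bounded away from $\theta$ | $0$ |
| $h\le R<h'$ | $\theta$ | $0$ |
| $R>h'$ | $\theta$ | $\theta$ |

*Table 2: Limits of $\hat\lambda$. The treebank model is normalized over the observed trees.*

In the third row, supplying the correct parses destroys a consistent estimate.

## 5 Conclusion

We have identified what corpus normalization estimates for long sentences. Generically it needs a corpus whose exponential growth rate reaches the entropy rate of the observations. On much smaller corpora it acts as a method for equalizing sentence probabilities.

The results concern global maxima of $L$. With incomplete data, the IM iteration may stop at another critical point. We have also assumed a fixed number of properties and a common sentence length. The critical law for lattice-valued $\ln p$ is not treated, and we do not know whether ambiguous context-free grammars are regular in general.

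## A Corpus Normalization: Propositions and Proofs

All programs are regular, except in Proposition 8, where this is to be shown. Functions of the corpus converge in probability, and "whp" means with probability tending to one. A bar denotes an average over the $N$ draws. Unless stated otherwise, $\Lambda$ is a closed ball with $\theta$ in its interior. In the examples it is large enough to contain the limits named.

The functions in (R) are convex in $(a,b)$, so their gradients converge. In particular $h=-\partial_a\Psi_\lambda(1,0)$. Put $\delta(\lambda)=\lim n^{-1}D(p\|p_\lambda)$. Then
$$D_\lambda(a,b)=\Psi_\lambda(a,b)-(1-a)h+b\,(h+\delta(\lambda)).\tag{5}$$
This is the gap between $\Psi_\lambda$ and its tangent plane at $(1,0)$.

We also have $h>0$. Indeed, the entropy rate of the distribution proportional to $p^r$ is analytic, nonnegative and nonincreasing for $r\ge0$. It is positive at $r=0$, so it cannot vanish at $r=1$.

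Lemma 1 collects the facts we need about the random set $S$. Let $\pi(y)=1-(1-p(y))^N$ be the probability that $y\in S$.

**Lemma 1.** *We have $\frac12\min(1,Np)\le\pi\le\min(1,Np)$. For $g\ge0$,*
$$\operatorname{Var}\sum_{y\in S}g(y)\le\sum_y g^2\pi(1-\pi).$$
*If $E|S\cap B|\to\infty$, then $|S\cap B|\ge\frac12E|S\cap B|$ whp.*

*Proof.* The first claim follows from $1-e^{-Np}\le\pi\le Np$. The events $y\notin S$ are pairwise negatively correlated, since $1-p-p'\le(1-p)(1-p')$. This gives the variance bound, and Chebyshev's inequality gives the last claim. ∎

Lemma 2 shows that, on the scale $\sqrt n$, the corpus consists of the sentences with probability above $1/N$.

**Lemma 2.** *Let $\sigma>0$. Then $H/\sqrt n\to\infty$. If $\ln N=H+(\tau+o(1))\sigma\sqrt n$, then for every bounded continuous $\chi$ on $C^1(\Lambda)$,*
$$\sum_{y\in S}p(y)\chi(W^n(y))\to E[\chi(W);\,W_\theta>-\tau\sigma].$$

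*Proof.* We have $W^n_\theta\le H/\sqrt n$, and $W_\theta$ is unbounded above. This proves the first claim.

For the second, we may assume $0\le\chi\le1$. By (C) and the Arzelà–Ascoli theorem, $W^n$ converges in law in $C^1(\Lambda)$. Since $Np=\exp(\sqrt n(W^n_\theta+\tau\sigma+o(1)))$, the mean $p[\pi\chi(W^n)]$ has the stated limit. The variance is at most $\sum p^2e^{-Np}\le1/N\to0$. ∎

The digamma law needs a finer scale. For a non-lattice program, choose $v_1,\dots,v_{d-1}$ orthonormal and orthogonal to $\theta$ in the inner product given by $\Sigma$. Put
$$U=\theta\cdot(\nu-p[\nu])=\ln p+H,\qquad\zeta_j=v_j\cdot(\nu-p[\nu])/\sqrt n,\qquad s_n=\sigma\sqrt{2\pi n}.$$
In $s_n$ and in the next proof, $\pi$ is the usual constant. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{d-1}$. Lemma 3 is a local limit theorem, proved by the classical smoothing argument [2].

**Lemma 3.** *(i) The quantity $s_n\,p(u\le U\le u+1)$ is bounded in $n$ and $u$.*

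*(ii) Let $u_n=o(\sqrt n)$, and let $g(u,z)$ be bounded, continuous and zero for large $|u|$. Then $s_n\,p[g(U-u_n,\zeta)]\to\int g\,du\,d\gamma$.*

*Proof.* The function $k(u)=(\sin^2u+\sin^2(\sqrt2u))/u^2$ is positive and integrable. It equals $\int\hat k(s)e^{isu}ds$ for a continuous, compactly supported $\hat k$. Substituting $s=r/\sqrt n$ gives
$$s_n\,p\big[k(U-u_n)e^{i\omega(U-u_n)+i\eta\cdot\zeta}\big]=\sigma\sqrt{2\pi}\int\hat k\Big(\frac r{\sqrt n}-\omega\Big)e^{-iru_n/\sqrt n}\,p\big[e^{irU/\sqrt n+i\eta\cdot\zeta}\big]\,dr .$$
By Definition 3, the integrand is bounded by $Ce^{-cr^2}$ for any $u_n$. Taking $\omega=0$ and $\eta=0$ proves (i).

If $u_n=o(\sqrt n)$, dominated convergence gives the limit $2\pi\hat k(-\omega)e^{-|\eta|^2/2}$. This is the Fourier transform of $k(u)\,du\,d\gamma$. By Lévy's theorem the measures weighted by $k$ converge weakly. Testing against $g/k$ proves (ii). ∎

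Theorem 4 establishes the law (2), including its two extremes.

**Theorem 4 (Digamma law).** *Let the program be unambiguous and non-lattice, and let $\Lambda=\mathbb R^d$. Suppose $N/n\to\infty$ and $t_n=\ln N-H\to t\in[-\infty,\infty]$. Then $\hat\lambda\to\beta_t\theta$. Here $\beta_{-\infty}=0$, $\beta_\infty=1$, and otherwise $\beta_t$ is the unique solution in $(0,1)$ of $\psi(\beta-1)=t$.*

*Proof.* Write $\lambda=\beta\theta+\sum_j\eta_jv_j/\sqrt n$. Then $e^{-L(\lambda)/N}$ equals the convex function
$$G(\beta,\eta)=\sum_{y\in S}e^{\beta(U-\bar U)+\eta\cdot(\zeta-\bar\zeta)},$$
and $G(\hat\beta,\hat\eta)\le e^{1/N}\inf G$. Since $N/n\to\infty$, Chebyshev's inequality gives $\bar U\to0$ and $\bar\zeta\to0$.

Note that $Np=e^{t_n+U}$. For $0<\beta<1$, Lemmas 1 and 3(i), applied to unit intervals of $t_n+U$, give
$$E\sum_{y\in S}e^{\beta U}\le e^Hp\big[\min(1,e^{t_n+U})e^{(\beta-1)U}\big]\le\frac{C\,e^{H+(1-\beta)t_n}}{\sqrt n\,\beta(1-\beta)}.\tag{6}$$

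*Finite $t$.* Define the measures
$$\mu_n=s_ne^{-H}\sum_{y\in S}\delta_{(U(y),\zeta(y))},\qquad d\mu=e^{-u}\big(1-e^{-e^{t+u}}\big)\,du\,d\gamma .$$
Let $g\ge0$ be as in Lemma 3(ii). Then $E\mu_n(g)=s_np[\pi e^{-U}g]\to\mu(g)$. The variance is at most $s_ne^{-H}\|g\|_\infty E\mu_n(g)$, which tends to zero. Hence $\mu_n(g)\to\mu(g)$.

For $0<\beta<1$, the substitution $x=e^{t+u}$ and an integration by parts give
$$K(\beta,\eta):=\int e^{\beta u+\eta\cdot z}\,d\mu=e^{(1-\beta)t}\,\frac{\Gamma(\beta)}{1-\beta}\,e^{|\eta|^2/2}.$$
We have $\partial_\beta\ln K=\psi(\beta)+(1-\beta)^{-1}-t=\psi(\beta-1)-t$, which increases strictly from $-\infty$ to $\infty$. So $K$ has the unique minimizer $(\beta_t,0)$. Call the minimum $K_*$.

The series behind (6) converges geometrically, so large values of $|U|$ contribute uniformly little to it. Therefore $s_ne^{-H}G(\beta_t,0)\to K_*$.

Fix a small sphere around $(\beta_t,0)$. By Dini's theorem there are $\varepsilon>0$ and a continuous, compactly supported cutoff $0\le\chi\le1$ such that $\mu(\chi e^{\beta u+\eta\cdot z})\ge K_*+2\varepsilon$ on the sphere. The corresponding integrals against $\mu_n$ converge pointwise and have Lipschitz constants bounded in probability. They therefore converge uniformly on the sphere.

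Thus whp $s_ne^{-H}G$ is at least $K_*+\varepsilon$ on the sphere and at most $K_*+\varepsilon/2$ at its center. By convexity, $(\hat\beta,\hat\eta)$ lies inside the sphere whp.

*Infinite $t$.* Put $T=\min(|t_n|,n^{1/4})$. Let $A=e^H$ if $t=\infty$, and $A=N$ if $t=-\infty$. In both cases $\sum_Se^{\beta_tU}\le A$. At $\beta=\beta_t-1/t_n$, the bound (6) is $O(A|t_n|/\sqrt n)$. Together these give
$$\inf G=O_P(AT^2/\sqrt n).\tag{7}$$

For each sign vector $(\epsilon_0,\dots,\epsilon_{d-1})$, consider the set
$$B=\{y:\ T-1\le\epsilon_0U\le T,\ \ \epsilon_j\zeta_j\ge1\text{ for }j\ge1\}.$$
Lemma 3(ii) gives $p(B)\ge c/\sqrt n$.

- If $t=-\infty$, then $Np\le1$ on $B$. So $E|S\cap B|\ge\frac12Np(B)\to\infty$.
- If $t=\infty$, then $Np\ge1$ on $B$. So $E|S\cap B|\ge\frac12|B|\ge\frac12e^{H-T}p(B)\to\infty$ by Lemma 2. Moreover, $e^U$ varies by at most a factor $e$ on $B$.

In both cases Lemma 1 gives $\sum_{S\cap B}e^{\beta_tU}\ge c'A/\sqrt n$ whp.

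Given $(\beta,\eta)$, use the set $B$ with the signs of $(\beta-\beta_t,\eta)$. Whp, simultaneously for all $(\beta,\eta)$,
$$G(\beta,\eta)\ge\frac{c''A}{\sqrt n}\exp\Big(\tfrac12\big(T|\beta-\beta_t|+\|\eta\|_1\big)\Big).$$
Comparison with (7) yields $T|\hat\beta-\beta_t|+\|\hat\eta\|_1\le4\ln T+O_P(1)$. Hence $\hat\beta\to\beta_t$ and $\hat\eta/\sqrt n\to0$. ∎

Theorem 5 identifies the limiting objective for ambiguous programs as well.

**Theorem 5 (Variational formula).** *If $n^{-1}\ln N\to R\in(0,\infty)$, then $-L(\lambda)/(nN)\to J_R(\lambda)$ uniformly on $\Lambda$. Consequently, the distance from $\hat\lambda$ to the set of minimizers of $J_R$ on $\Lambda$ tends to zero.*

*Proof.* The functions $L/(nN)$ have a common Lipschitz constant, because $|\nu|\le Cn$. So it suffices to fix $\lambda$, and we write $\Psi=\Psi_\lambda$.

We use one consequence of (R) and Chernoff's bound. Under $q\propto p^ap_\lambda^b$, the pair $n^{-1}(\ln p,\ln p_\lambda)$ converges to $(u,v)=\nabla\Psi(a,b)$. Hence there are sets $B$ with $q(B)\to1$ such that, uniformly on $B$,
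$$p=e^{nu+o(n)},\qquad p_\lambda=e^{nv+o(n)},\qquad|B|=e^{n(\Psi(a,b)-au-bv)+o(n)}.\tag{8}$$

At $(a,b)=(1,0)$ the convergence also holds in mean, since the variables are bounded. So the corpus average of $-n^{-1}\ln p_\lambda$ tends to $h+\delta(\lambda)$. By (5), it remains to show $n^{-1}\ln p_\lambda(S)\to c_0$, where
$$c_\varepsilon=\min_{0\le a\le1,\ 0<b\le1}\frac{aR+\Psi(a,b)-\varepsilon}{b}.$$

The choice $(0,1)$ shows $c_\varepsilon\le0$. By convexity, $aR+\Psi(a,0)\ge aR+(1-a)h\ge\min(R,h)$. So for all small $\varepsilon\ge0$ the minimum is attained with $b$ above a fixed positive constant. In particular $c_\varepsilon\to c_0$ as $\varepsilon\to0$.

*Upper bound.* For admissible $(a,b)$,
$$E\big[p_\lambda(S)^b\big]\le\sum_y\pi\,p_\lambda^b\le N^a\sum_yp^ap_\lambda^b .$$
Markov's inequality gives $n^{-1}\ln p_\lambda(S)\le c_0+o_P(1)$.

*Lower bound.* Fix a small $\varepsilon>0$, and take $B$ from (8) at a point $(a,b)$ attaining $c_\varepsilon$. The partial derivatives of the objective there are $(R+u)/b$ and $(v-c_\varepsilon)/b$. The first-order conditions, including those at the boundary, give
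$$\min(0,R+u)=a(R+u),\qquad b(c_\varepsilon-v)=c_\varepsilon-v\ge0 .$$
By (8) and Lemma 1, $E|S\cap B|$ has the exponential growth rate
$$\Psi(a,b)-au-bv+\min(0,R+u)=c_\varepsilon-v+\varepsilon>0 .$$
Lemma 1 now gives $p_\lambda(S)\ge e^{n(c_\varepsilon+\varepsilon)-o(n)}$ whp. Let $\varepsilon\to0$. ∎

Corollary 6 describes the minimizers. Let $h_r(\lambda)=\Psi_\lambda(0,r)/(1-r)$ be the Rényi entropy rate of $p_\lambda$. Call $\lambda$ *flat* if $\Psi_\lambda(0,\cdot)$ is affine, as it is when $p_\lambda$ is uniform. Flatness does not depend on $\theta$. Let $V(\lambda)=\partial_b^2\Psi_\lambda(1,0)$. For conjunctions, this is the variance of $\ln p_\lambda$ per query.

**Corollary 6.**

1. *If $R>h$, the minimizers are the $\lambda$ with $\delta(\lambda)=0$.*
2. *If $R=h$, they are the $\lambda$ with $D_\lambda(a,1)=0$ for some $a\in[0,1]$.*
3. *If $R<h$ and $\Lambda$ contains a flat parameter, they are exactly the flat parameters in $\Lambda$.*
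4. *If $R<h$ and $\theta$ is a minimizer, then $\nabla h_r(\theta)=0$ for some $r\in(1,2]$.*
5. *As $R\to0$, $J_R/\sqrt{2R}\to\sqrt V$ uniformly on $\Lambda$.*

*Proof.* Since $D_\lambda\ge0$, formula (3) gives $J_R\ge\min(R,h)$. Equality holds exactly when $D_\lambda(a,1)=0$ for some $a$ with $aR+(1-a)h=\min(R,h)$. As $D_\lambda(0,1)=\delta(\lambda)$ vanishes at $\theta$, this proves 1 and 2.

For 3, equality means $D_\lambda(1,1)=0$. This says that $\Psi_\lambda(1,\cdot)$ is affine on $[0,1]$, and hence on $\mathbb R$ by analyticity. A finite convex function that is affine on a line is affine on all parallel lines. So equality is equivalent to flatness.

For 4, let $(a,b)$ attain $J_R(\theta)$ and put $r=a+b$. Then $\Psi_\theta(a,b)=\Psi_\theta(r,0)$. If $a=1$, then $r>1$. If $a<1$, the first-order condition gives $\partial_a\Psi_\theta(r,0)\ge-R>-h=\partial_a\Psi_\theta(1,0)$, and again $r>1$. By Hölder's inequality,
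$$\Psi_\lambda(a,b)\le\tfrac ar\Psi_\theta(0,r)+\tfrac br\Psi_\lambda(0,r).$$
Using the same $(a,b)$ in $J_R(\lambda)$, we obtain
$$J_R(\lambda)-J_R(\theta)\le\delta(\lambda)-\tfrac{r-1}{r}\big(h_r(\lambda)-h_r(\theta)\big).$$
The function $\delta$ is smooth and minimal at $\theta$. So the right side takes negative values near $\theta$ unless $\nabla h_r(\theta)=0$.

For 5, note that $\Psi_\theta(\cdot,0)$ is nonincreasing, with value $0$ and slope $-h$ at $1$. Hence $h_2(\theta)>0$. From $\max p\le(\sum p^2)^{1/2}$ we get $\partial_a\Psi_\lambda\le-h_2(\theta)/2$ everywhere. So $a=1$ is optimal for small $R$, and
$$J_R(\lambda)=\min_{0<b\le1}\big(R/b+D_\lambda(1,b)/b\big).$$
The second term is nondecreasing in $b$ and equals $Vb/2+O(b^2)$, uniformly on $\Lambda$. Put $b=k\sqrt R$. Restricting to $k\le M$ changes $J_R/\sqrt R$ by at most $1/M$. On that range the rescaled objective is $1/k+kV/2+O(M^2\sqrt R)$. Finally, $\min_{k\le M}(1/k+kV/2)$ is within $1/M$ of $\sqrt{2V}$. Let $R\to0$ and then $M\to\infty$. ∎

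Theorem 7 establishes the second critical law. Put $I=\operatorname{Cov}(\nabla W_\theta)$ and $g=-\operatorname{Cov}(\nabla W_\theta,W_\theta)$. Covariances converge under (C), so these are the limits per word of the Fisher information and the entropy gradient.

**Theorem 7.** *Suppose the Gaussian vectors $(W_\theta,\nabla W_\theta)$ and $(W_\theta,W_\lambda)$, for $\lambda\in\Lambda\setminus\{\theta\}$, are nonsingular. If $\ln N=H+(\tau+o(1))\sigma\sqrt n$ with $\tau\in\mathbb R$, then (4) holds, and its equation for $x$ has a unique solution.*

*Proof.* Up to a factor independent of $\lambda$, $e^{-L(\lambda)/N}$ equals
$$G(\lambda)=\sum_{y\in S}p(y)\exp\Big(\sqrt n\big(W^n_\lambda-W^n_\theta-\bar W^n_\lambda+\bar W^n_\theta\big)\Big).$$
The average $\bar W^n$ has pointwise variance $O(1/N)$ and bounded expected $C^2$ norm. Hence it tends to zero in $C^1(\Lambda)$.

We first localize $\hat\lambda$. Consider the compact set of pairs $(r,v)$ with $r\ge0$, $|v|=1$ and $\theta+rv\in\Lambda$. On it define
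$$\Delta_{r,v}=\int_0^1v\cdot\nabla W_{\theta+srv}\,ds .$$
For $r>0$ this equals $(W_{\theta+rv}-W_\theta)/r$. By nonsingularity, each event $\{\Delta_{r,v}>2,\ W_\theta>-\tau\sigma\}$ has positive probability. By continuity, this remains true if we require $\Delta>2$ throughout a small compact neighborhood of $(r,v)$.

Finitely many such neighborhoods cover all pairs, and each defines an open subset of $C^1(\Lambda)$. By Lemma 2, whp the sentences of $S$ in each subset have mass at least some $c>0$. Therefore whp
$$G(\lambda)\ge c\,e^{\sqrt n|\lambda-\theta|}\qquad\text{for all }\lambda\in\Lambda .$$
Since $G(\theta)\le1$, the vector $\sqrt n(\hat\lambda-\theta)$ lies in a fixed ball whp.

Now put $\lambda=\theta+\eta/\sqrt n$. Lemma 2, Taylor's formula and the exponential moments in (C) give
$$G(\lambda)\to E\big[e^{\eta\cdot\nabla W_\theta};\,W_\theta>-\tau\sigma\big]=e^{\eta^{\mathsf T}I\eta/2}\,\Phi(\tau-g\cdot\eta/\sigma).$$
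The same moments bound the Lipschitz constants in $\eta$ in probability, so the convergence is uniform on balls.

The limit is strictly convex. It is stationary at $\eta=xI^{-1}g/\sigma$ when $x=(\Phi'/\Phi)(\tau-\rho^2x)$. This equation has exactly one solution, since $|(\Phi'/\Phi)'|<1$ and nonsingularity gives $\rho^2<1$. Thus $\sqrt n(\hat\lambda-\theta)$ converges to this $\eta$. ∎

It remains to justify the examples of Section 3.

**Proposition 8.** *The finite-state programs and context-free grammars of Section 3 are regular. A free lexicon implies the inequality in Definition 3.*

*Proof. Finite-state programs.* Here $w_\lambda(y)=\mathbf 1^{\mathsf T}M_{y_1}\cdots M_{y_n}\mathbf 1$ for positive matrices that are entire in $\lambda$. The maps $T_a\xi=M_a\xi/\mathbf 1^{\mathsf T}M_a\xi$ send closed simplices into compact subsets of open simplices, and they strictly contract Hilbert's metric. So compositions of some fixed length have derivative of norm at most $\frac14$, uniformly for $\lambda$ in a given ball.

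As in [6], these compositions remain contractions on small complex neighborhoods of the simplices, for $\lambda$ in a small complex neighborhood of the ball. For an infinite path $y$, the limit $\xi_\lambda(y)=\lim_jT_{y_1}\cdots T_{y_j}(\cdot)$ is therefore reached exponentially fast. Put
$$\varphi_\lambda(y)=\ln\big(\mathbf 1^{\mathsf T}M_{y_1}\xi_\lambda(y_2y_3\dots)\big).$$
Then $\lambda\mapsto\varphi_\lambda$ is a bounded holomorphic map into a space of Hölder functions. Telescoping gives, uniformly,
$$\ln w_\lambda(y_1\dots y_n)=\sum_{j=1}^n\varphi_\lambda(y_jy_{j+1}\dots)+O(1).$$

We use three facts about real Hölder functions on a mixing shift of finite type [8]:

- The pressure $\mathsf P$ is real-analytic.
- The $n$-th partition sum is $e^{n\mathsf P+O(1)}$, locally uniformly.
- Birkhoff sums obey the central limit theorem under Gibbs measures.

The first two give (R), with
$$\Psi_\lambda(a,b)=\mathsf P(a\varphi_\theta+b\varphi_\lambda)-a\mathsf P(\varphi_\theta)-b\mathsf P(\varphi_\lambda).$$

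Under the true model, the chain of clauses is a stationary mixing Markov chain, reweighted by a bounded function of its first and last states. By exponential mixing, the reweighting changes means of Birkhoff sums by $O(1)$ and does not affect the central limit theorem. This gives the Gaussian limit in (C).

Next apply the partition sum estimate to $\varphi_\theta\pm kn^{-1/2}\operatorname{Re}\varphi_\lambda$, and likewise with the imaginary part. It bounds $p[e^{k|W^n_\lambda|}]$ for every $k$, uniformly in $n$ and complex $\lambda$. Cauchy's formula and Jensen's inequality transfer this bound to the $C^2$ norm.

*Context-free grammars.* For the systems in question, Drmota's theorem [5] gives
$$Z_\lambda=c(\lambda)\,n^{-3/2}e^{n\mathsf P(\lambda)}\,(1+O(1/n)),$$
uniformly in a complex neighborhood of each real parameter, with $c\ne0$ and $\mathsf P$ analytic. Since $\sum p^ap_\lambda^b=Z_{a\theta+b\lambda}/(Z_\theta^aZ_\lambda^b)$, this gives (R). Applied to $Z_{\theta+\eta/\sqrt n}/Z_\theta$, it shows that the moment generating functions of $(\nu-p[\nu])/\sqrt n$ converge to a Gaussian one. This gives (C).

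*Free lexicon.* Given the skeleton, the $n$ words are independent. For a category with word probabilities $q_j$, let $\phi$ be the characteristic function of the word vector. Put
$$\kappa(z)=\sqrt{1-|\phi(z)|^2}=\Big(2\sum_{j,l}q_jq_l\sin^2\frac{z\cdot(\nu_j-\nu_l)}2\Big)^{1/2}.$$
This function is Lipschitz. Rational independence gives $\kappa(s\theta)\ge c|s|$ for $|s|\le T$. Hence $\kappa(s\theta+\eta/\sqrt n)^2\ge c^2s^2/2-C/n$. Multiply the $n$ bounds $|\phi|\le e^{-\kappa^2/2}$ and average over skeletons. ∎
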